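# Learning Capability and Storage Capacity of Two-Hidden-Layer Sigmoid Networks to Within Seven Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many hidden neurons does a feedforward network need in order to learn any $N$ distinct samples with $m$ real outputs? Huang showed that $2\sqrt{(m+2)N}$ sigmoid neurons in two hidden layers achieve arbitrarily small error. This paper proves that the smallest possible number is $2\sqrt{mN}-m+O(1)$, uniformly over $1\le m\le N$ and over all input dimensions. More precisely, it lies between $\Phi-3$ and $\Phi+4$, where $\Phi=\lceil 2\sqrt{m(N+1)+2}\,\rceil-m$. The upper bound is obtained by construction, and the error is zero when the targets are in general position. The lower bound remains valid if more hidden layers are allowed. It follows that the storage capacity of $Q\ge m+6$ hidden neurons is $(Q+m+O(1))^2/4m$.**

***Index Terms*—Interpolation, learning capability, lower bounds, storage capacity, two-hidden-layer feedforward networks (TLFNs).**

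## I. Introduction

A neural network is trained on finitely many samples, so a basic measure of an architecture is the number of samples that it can always fit. One may fix the number $N$ of samples $(\mathbf x_i,\mathbf t_i)\in\mathbf R^n\times\mathbf R^m$ and ask for the fewest hidden neurons. One may also fix the number of hidden neurons and ask for the largest $N$.

With one hidden layer, $N$ neurons suffice [3]. Tamura and Tateishi [2] reduced this to $N/2+3$ for scalar outputs by using a two-hidden-layer feedforward network (TLFN). Huang [1] then proved that a sigmoid TLFN with $2\sqrt{(m+2)N}$ hidden neurons learns any $N$ distinct samples with arbitrarily small error.

Two later results are closest to ours. Yun, Sra and Jadbabaie [4] studied piecewise linear activations. Their TLFNs, with hidden widths $L_1,L_2$, interpolate when $4\lfloor L_1/2\rfloor\lfloor L_2/2m\rfloor\ge N$ for hard-tanh, and use twice these widths for ReLU. The resulting neuron counts are at least $2\sqrt{mN}$ and $4\sqrt{mN}$. Madden [5] studied nonpolynomial analytic activations, including the sigmoid. For generic inputs and to leading order in $N$, he showed that $2\sqrt{2mN}$ neurons suffice for zero error and that $\sqrt{2mN}$ are necessary. His upper bound improves on Huang's when $m=1$. The deep networks of [6] and [7] address a different problem, in which the inputs are separated and the labels come from a finite set.

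These results leave even the leading constant undetermined for sigmoid networks. We determine the number of neurons itself, up to an additive seven. Put

$$\Phi(N,m)=\left\lceil 2\sqrt{m(N+1)+2}\,\right\rceil-m. \tag{1}$$

We prove that, for all $1\le m\le N$, a sigmoid TLFN with $\Phi(N,m)+4$ hidden neurons learns *any* $N$ distinct samples with arbitrarily small error. No layered sigmoid architecture with two or more hidden layers does so with fewer than $\Phi(N,m)-3$. The following table compares the bounds for $N=10\,000$.

| $m$ | Huang [1] | Leading term of [5] | Sufficient (this paper) | Necessary (this paper) |
|---|---|---|---|---|
| 1 | 347 | 283 | 204 | 197 |
| 10 | 693 | 895 | 627 | 620 |
| 100 | 2020 | 2829 | 1905 | 1898 |
| 1000 | 6331 | 8945 | 5329 | 5322 |

Our construction differs from Huang's in three ways. First, it has no quantizer neurons, because each second-layer neuron selects its own samples through the zeros of a polynomial. The hard-tanh network of [4] also avoids quantizers, by another mechanism. Second, the output weights store about one further sample per second-layer neuron, which produces the term $-m$. Third, a neuron may be shared by two output coordinates. The second width therefore need not be a multiple of $m$, and the rounding loss stays bounded as $m$ grows.

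Several tools are borrowed. Projecting the inputs onto a line, grouping them, and switching neurons off by saturation follow [1] and [2]. Polynomials that vanish on pairs of adjacent points are Gale's device for cyclic polytopes [8]. We distribute the work among neurons by McNaughton's wrap-around rule [9]. Solving for small targets and then rescaling the output layer is used in [10] and [11]. The lower bound is a careful form of the parameter count in [5], [10] and [12], combined with o-minimality as in [13].

Section II states the problem and proves two lemmas. Section III constructs the network. Section IV proves the lower bound and derives the storage capacity. Section V treats other sigmoidal activations, and Section VI concludes.

## II. Preliminaries

### A. The Problem of Learning $N$ Distinct Samples

Until Section V, every hidden neuron has the activation $g(x)=1/(1+e^{-x})$. Output neurons are linear. Every noninput neuron has a bias, every layer is nonempty, and connections join consecutive layers only.

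An architecture *learns $N$ samples* if, for all distinct $\mathbf x_1,\dots,\mathbf x_N\in\mathbf R^n$, all $\mathbf t_1,\dots,\mathbf t_N\in\mathbf R^m$ and all $\epsilon>0$, some choice of weights gives a network function $f$ with $\|f(\mathbf x_i)-\mathbf t_i\|<\epsilon$ for every $i$. This is the notion used in [1]. It learns $N$ samples *exactly* if zero error is always attainable. Both properties persist when $N$ is decreased or a hidden layer is widened. Let $Q^*(N,m)$ be the least value of $L_1+L_2$ for which the TLFN with hidden widths $(L_1,L_2)$ learns $N$ samples.

The input dimension plays no role. Any $\mathbf w$ outside finitely many hyperplanes makes the numbers $s_i=\mathbf w\cdot\mathbf x_i$ distinct, and this projection can be absorbed into the first hidden layer. Conversely, a network restricted to a line is a network with one input and the same hidden widths. We therefore take $n=1$, with inputs $s_1<\dots<s_N$.

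Targets are *in general position* if any $m+1$ or fewer of them are affinely independent. Such target lists are dense in $(\mathbf R^m)^N$.

### B. Output Patterns of a Second-Layer Neuron

A *pattern* is a word $\sigma\in\{0,1,*\}^N$ that does not consist entirely of stars. It has *degree at most $p$* if, for any $u_1<\dots<u_N$, there is a polynomial $P$ of degree at most $p$ such that $P(u_i)$ is negative, positive or zero according as $\sigma_i$ is $0$, $1$ or $*$.

*Lemma 2.1:* Let the first hidden layer consist of the $p$ neurons $g(s-\ln\nu)$, $\nu=1,\dots,p$. Let $\sigma$ be a pattern of degree at most $p$, and let $F=\{i:\sigma_i=*\}$. Let $I\subset(0,1)$ be a compact interval and let $\eta>0$. For every $(h_i)_{i\in F}\in I^F$ there is a second-layer neuron whose output at $s_i$ equals $h_i$ for $i\in F$ and is within $\eta$ of $\sigma_i$ for $i\notin F$. Its weights can be chosen to depend continuously on $(h_i)$.

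*Proof:* Put $u=e^s$, $u_i=e^{s_i}$ and $D(u)=\prod_{\nu=1}^p(u+\nu)>0$. Then $g(s-\ln\nu)=1-\nu/(u+\nu)$. By partial fractions, the net inputs available to a second-layer neuron are exactly the functions

$$R(u)/D(u),\qquad \deg R\le p, \tag{2}$$

and the weights depend linearly on the polynomial $R$.

Let $P$ be a polynomial for $\sigma$ at the points $u_i$. Since $P\ne0$, we have $|F|\le p$. Let $R_h$ be the polynomial of degree less than $|F|$ with $R_h(u_i)=D(u_i)g^{-1}(h_i)$ for $i\in F$, taking $R_h=0$ if $F$ is empty. Use the net input $(R_h+UP)/D$. For every $U$, the outputs on $F$ are the $h_i$. The coefficients of $R_h$ are continuous and bounded on $I^F$, so one sufficiently large $U$ gives the required accuracy off $F$ for all $(h_i)$. □

Applying (2) one layer later, to the distinct numbers $g(s_i)$, also shows that the widths $(1,N-1)$ learn $N\ge2$ samples exactly.

### C. Removal of Small Errors

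*Lemma 2.2:* Let $G:\mathbf R^M\to\mathbf R^M$ be continuously differentiable, with $G(\theta^*)=0$ and with invertible Jacobian $\Gamma$ at $\theta^*$. Suppose that continuous maps $G_T$ converge to $G$ as $T\to\infty$, uniformly on a closed ball centered at $\theta^*$. Then $G_T$ has a zero in that ball for all large $T$.

*Proof:* On a concentric ball of sufficiently small radius $\rho$, we have $\|\theta-\theta^*-\Gamma^{-1}G(\theta)\|\le\rho/2$. For large $T$, we also have $\|\Gamma^{-1}(G_T-G)\|\le\rho/2$ there. Hence $\theta\mapsto\theta-\Gamma^{-1}G_T(\theta)$ maps this ball into itself. Brouwer's theorem gives a fixed point, which is a zero of $G_T$. □

## III. Constructive Feedforward Networks

Fix integers $q\ge m$ and $d\ge1$. In Sections III-A and III-B we put

$$C=\lfloor qd/m\rfloor,\qquad N=q+2C,\qquad k=q-m,\qquad i_0=k+1. \tag{3}$$

Note that $C\ge d$. The first hidden layer will have $2d+2$ neurons. The second will have $q$ *storage neurons* and two *offset neurons*.

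Samples $1,\dots,q+1$ are called *anchors*, and they will be fitted by the output weights and biases. The remaining samples form the groups

$$V^{(c)}=\{q+2c,\;q+2c+1\}\quad(1\le c<C),\qquad V^{(C)}=\{N\}.$$

Each of these samples will be fitted by adjusting the outputs of $m$ storage neurons.

### A. A Subnetwork With $q$ Storage Neurons

Take a table with $m$ rows and $C$ columns, and read its cells row by row from left to right. Give the first $d$ cells to one storage neuron, the next $d$ to another, and so on until the cells run out. Every cell has an owner because $mC\le qd$. No neuron owns two cells of one column because $d\le C$. Thus the owners of column $c$ form a set $J_c$ of $m$ neurons. They will serve the group $V^{(c)}$.

We distinguish and number the storage neurons as follows.

1) For $1\le r\le m$, the owner of cell $(r,C)$ is *link* $r$ and receives the number $r$. For some $c_r$, it owns the cells $(r,c)$ with $c\ge c_r$. Its other cells, if any, form an initial part of row $r+1$.

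2) The other $k$ neurons are *spokes*. A spoke owns no last cell of a row, so its cells lie in a single row. A spoke without cells is assigned to row $m$. Number the spokes $m+1,\dots,m+k$ so that their rows satisfy $\tau_1\le\dots\le\tau_k$.

For example, if $m=2$, $q=3$ and $d=2$, the owners in the two rows are $(3,3,1)$ and $(1,2,2)$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbf R^m$, let $\mathbf 1$ be their sum, and put $\mathbf e_{m+1}=\mathbf 0$. Define the nominal output weights

$$\mathbf v_r=\mathbf e_{r+1}-\mathbf e_r\quad(1\le r\le m),\qquad \mathbf v_{m+t}=\mathbf e_{\tau_t}\quad(1\le t\le k).$$

By telescoping,

$$\mathbf v_{m+t}+\sum_{r=\tau_t}^m\mathbf v_r=\mathbf 0. \tag{4}$$

*Lemma 3.1:* For each column $c$, the vectors $\mathbf v_j$, $j\in J_c$, form a basis of $\mathbf R^m$. In the expansion of $\mathbf 1$ in this basis, the coefficient of $\mathbf v_j$ is positive unless $j$ is a link and $c\ge c_j$.

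*Proof:* The owner $j(r)$ of cell $(r,c)$ is a spoke of row $r$, link $r-1$, or link $r$. In these three cases put $\pi(r)=m+1$, $r-1$ and $r+1$, respectively. Then

$$\mathbf e_r-\mathbf e_{\pi(r)}=\pm\mathbf v_{j(r)}. \tag{5}$$

The minus sign occurs precisely in the third case, that is, when $c\ge c_r$.

The map $\pi$ has no cycle in $\{1,\dots,m\}$. Indeed, the steps of a cycle would be $\pm1$, so its largest element $r+1$ would satisfy $\pi(r)=r+1$ and $\pi(r+1)=r$. Link $r$ would then own two cells of column $c$.

Consequently, iterating $\pi$ from any $r$ leads to $m+1$. Summing (5) along this path expresses $\mathbf e_r$ as a sum of vectors $\mathbf e_{r'}-\mathbf e_{\pi(r')}$, one of which has $r'=r$. These $m$ vectors therefore span $\mathbf R^m$. Summing over $r$ shows that each of them has a positive coefficient in $\mathbf 1$. □

Next we assign a pattern $(\sigma_{ij})_{i=1}^N$ to each storage neuron $j$.

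1) If $i\in V^{(c)}$ and $j\in J_c$, then $\sigma_{ij}=*$.

2) Spoke $m+t$ has a $1$ at anchor $t$.

3) Link $r$ has a $1$ at every anchor $t\le k$ with $\tau_t\le r$, and a star at anchor $i_0+r$.

4) All other entries are $0$. In particular, every pattern has a $0$ at $i_0$.

*Lemma 3.2:* Each of these patterns has degree at most $2d+2$.

*Proof:* Given $u_1<\dots<u_N$, choose $\bar u_0<u_1$ and $\bar u_i\in(u_i,u_{i+1})$. Put

$$\Pi_c(u)=(u-u_{q+2c})(u-u_{q+2c+1})\quad(c<C),\qquad \Pi_C(u)=u_N-u.$$

Each $\Pi_c$ vanishes on $V^{(c)}$ and is positive at every other sample. For spoke $m+t$ use

$$(u-\bar u_{t-1})(\bar u_t-u)\prod_{c:\,m+t\in J_c}\Pi_c(u).$$

The product has at most $d$ factors, so the degree is at most $2d+2$.

The anchors at which link $r$ has a $1$ are $1,\dots,k_r$ for some $k_r\ge0$, because the $\tau_t$ are nondecreasing. For this link use

$$(\bar u_{k_r}-u)(u-u_{i_0+r})^2\prod_{c:\,r\in J_c}\Pi_c(u).$$

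The product contains the linear factor $\Pi_C$, so the degree is at most $3+(2d-1)$. □

### B. Construction of the TLFN

A sigmoid output is positive, whereas a target may have coordinates of either sign in the basis of Lemma 3.1. The two offset neurons overcome this difficulty. The first shifts all nonanchor targets by a large multiple of $\mathbf 1$. The second handles all the exceptional coefficients of Lemma 3.1 at once.

*Theorem 3.1:* Assume (3), and suppose that $\mathbf t_{i_0},\dots,\mathbf t_{i_0+m}$ are affinely independent. Then a TLFN with hidden widths $(2d+2,\;q+2)$ fits all $N$ samples with zero error.

*Proof:* An invertible affine change of the targets can be absorbed into the output layer. Since $\mathbf v_1,\dots,\mathbf v_m$ form a basis, we may assume that

$$\mathbf t_{i_0}=\mathbf 0,\qquad \mathbf t_{i_0+r}=\mathbf v_r\quad(1\le r\le m).$$

*Step 1: A limiting system.* Let $\theta$ consist of vectors $\mathbf b,\mathbf a_1,\dots,\mathbf a_q\in\mathbf R^m$ and scalars $\xi_{ij}$ for $i\in V^{(c)}$, $j\in J_c$, $1\le c\le C$. It has $m(q+1)+m(2C-1)=mN$ coordinates. For a constant $K>0$, define $G=(G_1,\dots,G_N)$ by

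$$G_i(\theta)=\begin{cases}
\mathbf a_{m+i}+\sum_{r=\tau_i}^m\mathbf a_r, & i\le k,\\[2pt]
\mathbf b, & i=i_0,\\[2pt]
\mathbf b+\mathbf a_r-\mathbf t_i, & i=i_0+r,\ 1\le r\le m,\\[2pt]
\mathbf b+\sum_{j\in J_c}\xi_{ij}\mathbf a_j-K\mathbf 1-\mathbf t_i, & i\in V^{(c)}.
\end{cases} \tag{6}$$

By (4) and Lemma 3.1, $G$ has a zero $\theta^*$ at which $\mathbf b=\mathbf 0$ and $\mathbf a_j=\mathbf v_j$. Its entries $\xi^*_{ij}$ are the coordinates of $K\mathbf 1+\mathbf t_i$ in the basis $(\mathbf v_j)_{j\in J_c}$.

Order the equations as follows: $i=i_0$, then $i_0<i\le q+1$, then $i\le k$, then the groups. Order the unknowns correspondingly: $\mathbf b$, the link weights, the spoke weights, and the $\xi_{ij}$. The Jacobian at $\theta^*$ is then block triangular. Its diagonal blocks are identity matrices and the matrices $[\mathbf v_j]_{j\in J_c}$, so it is invertible.

By Lemma 3.1, we can fix $K$ large and then a small closed ball $\mathcal B$ centered at $\theta^*$ such that, throughout $\mathcal B$,

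$$\xi_{ij}>0\quad\text{unless $j$ is a link and } i\ge q+2c_j. \tag{7}$$

*Step 2: The offset neurons.* Use the first hidden layer of Lemma 2.1 with $p=2d+2$. Its first neuron has outputs $y_i=g(s_i)$, and $0<y_1<\dots<y_N<1$. Put $\bar y_i=(y_i+y_{i+1})/2$. For a large parameter $T$, let the offset neurons $A$ and $B$ have outputs

$$\chi_i=g\big(T(y_i-\bar y_{q+1})\big),\qquad \psi_i=g\big(T(y_i-1)\big).$$

As $T\to\infty$, $\chi_i$ tends to $0$ at the anchors and to $1$ at the other samples. Define

$$\kappa_j=\frac1{g\big(T(\bar y_{q+2c_j-1}-1)\big)}\quad(j\le m),\qquad \kappa_j=0\quad(j>m).$$

For $x\le0$ we have $e^x/2\le g(x)\le e^x$. Hence, for a link $j$, the product $\kappa_j\psi_i$ is within a factor of two of $\exp\big(T(y_i-\bar y_{q+2c_j-1})\big)$. It follows that

$$\kappa_j\psi_i\to\begin{cases}\infty, & \text{if $j$ is a link and } i\ge q+2c_j,\\ 0, & \text{otherwise.}\end{cases} \tag{8}$$

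In the first case $\sigma_{ij}=*$, because link $j$ owns a cell in every column $c\ge c_j$. Finally, put

$$\delta=\frac1{T\,(1+\max_j\kappa_j)}.$$

*Step 3: The storage neurons.* Set $\xi_{i_0+r,\,r}=1$ for $1\le r\le m$, so that $\xi_{ij}$ is now defined at every star. For $\theta\in\mathcal B$, prescribe the outputs

$$h_{ij}=\delta\,(\xi_{ij}+\kappa_j\psi_i)\qquad\text{whenever }\sigma_{ij}=*. \tag{9}$$

For large $T$, these numbers are positive throughout $\mathcal B$, by (7), (8) and the boundedness of $\mathcal B$. They are also $O(1/T)$, by the choice of $\delta$. So for each large $T$ they range over a compact subset of $(0,1)$.

Apply Lemmas 3.2 and 2.1 with $\eta=\delta/T$. We obtain $q$ second-layer neurons, depending continuously on $\theta$. Their outputs $h_{ij}$ satisfy (9) at the stars and $|h_{ij}-\sigma_{ij}|\le\delta/T$ elsewhere. Together with (8), this gives

$$h_{ij}-\delta\kappa_j\psi_i=\begin{cases}\delta\xi_{ij}, & \sigma_{ij}=*,\\ \sigma_{ij}+o(\delta), & \sigma_{ij}\in\{0,1\},\end{cases} \tag{10}$$

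uniformly on $\mathcal B$ as $T\to\infty$.

*Step 4: The output layer.* Give the output layer the bias $\delta\mathbf b$. Connect storage neuron $j$ to it with weight vector $\mathbf a_j$, neuron $A$ with $-\delta K\mathbf 1$, and neuron $B$ with $-\delta\sum_j\kappa_j\mathbf a_j$. By (10), the network output is

$$\begin{aligned}
f(s_i)&=\delta\mathbf b+\sum_{j=1}^q(h_{ij}-\delta\kappa_j\psi_i)\,\mathbf a_j-\delta K\chi_i\mathbf 1\\
&=\sum_{j:\,\sigma_{ij}=1}\mathbf a_j+\delta\Big(\mathbf b+\sum_{j:\,\sigma_{ij}=*}\xi_{ij}\mathbf a_j-K\chi_i\mathbf 1+o(1)\Big).
\end{aligned} \tag{11}$$

The first sum in the last line equals $G_i(\theta)$ for $i\le k$, and it is empty for $i>k$. Define

$$G_{T,i}(\theta)=\begin{cases}f(s_i)-\delta\mathbf t_i, & i\le k,\\ \delta^{-1}f(s_i)-\mathbf t_i, & i>k.\end{cases}$$

The maps $G_T$ are continuous, and by (11) they converge to $G$ uniformly on $\mathcal B$. For large $T$, Lemma 2.2 provides a $\theta$ with $f(s_i)=\delta\mathbf t_i$ for every $i$. Dividing the output weights and biases by $\delta$ completes the proof. □

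### C. Number of Hidden Neurons

We now let $N$ be arbitrary.

*Theorem 3.2:* Let $q\ge m$ and $d\ge1$, and consider the TLFN with hidden widths $(2d+2,\;q+2)$.

1) If $q(2d+m)\ge m(N+1)$, it learns $N$ samples. The error can be made zero whenever the targets are in general position.

2) If $q(2d+m)\ge m(N+m+1)$, it learns $N$ samples exactly.

*Proof:* Theorem 3.1 applies to $N'=q+2\lfloor qd/m\rfloor$ samples, and $N'>q(2d+m)/m-2$.

In case 1) this gives $N'\ge N$. If the targets are in general position, add $N'-N$ dummy samples so that they remain so, and apply Theorem 3.1. Arbitrary targets can be brought into general position by an arbitrarily small perturbation.

In case 2) we have $N'\ge N+m$. First add dummy samples until there are $N'-m$ samples, and note that $N'-m>i_0$. Then insert $m$ new inputs between the $i_0$th input and the next, with targets $\mathbf t_{i_0}+\mathbf e_r$, $r=1,\dots,m$. Theorem 3.1 applies to the enlarged set. □

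*Theorem 3.3:* Let $1\le m\le N$. A TLFN with $\Phi(N,m)+4$ hidden neurons learns $N$ samples, with zero error whenever the targets are in general position. A TLFN with $\Phi(N+m,m)+4$ hidden neurons learns $N$ samples exactly.

*Proof:* Let $S=\Phi(N,m)+m$. Then $S^2\ge4m(N+1)+8>(2m+1)^2$, so $S\ge2m+2$. Choose the integer $v\equiv m\pmod 2$ with $S/2-1<v\le S/2+1$. Put $d=(v-m)/2$ and $q=S-v$. Then $d\ge1$, $q\ge m$, and

$$q(2d+m)=S^2/4-(v-S/2)^2\ge S^2/4-1\ge m(N+1).$$

Part 1) of Theorem 3.2 applies, and the number of hidden neurons is $2d+q+4=S-m+4$. For the second statement, make the same choices with $N+m$ in place of $N$ and use part 2). □

## IV. Storage Capacity

To show that Theorem 3.3 is nearly optimal, we must exclude approximate fitting by smaller networks. A measure argument alone does not do this, since a null set can be dense. We use two published facts.

1) The real field with the exponential function is o-minimal [14].

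2) In an o-minimal expansion of the real field, every definable subset of $\mathbf R^M$ is a finite union of cells, each open or nowhere dense [15, Ch. 3]. In particular, a definable set with empty interior is nowhere dense.

*Lemma 4.1:* Suppose that the architecture with hidden widths $L_1,\dots,L_H$ learns $N$ samples. Put $L_0=1$ and $L_{H+1}=m$. Then

$$W:=\sum_{h=1}^{H+1}(L_{h-1}+1)L_h\ge mN,\qquad L_H\ge\min(m,N-1). \tag{12}$$

*Proof:* With one input, the architecture has $W$ parameters. Fix $N$ inputs and consider the map $\mathbf R^W\to\mathbf R^{mN}$ that sends the parameters to the outputs. It is continuously differentiable, so its image has measure zero if $W<mN$. The image is also definable in the real exponential field. It would therefore be nowhere dense, whereas learning $N$ samples requires it to be dense.

For the second inequality, the vectors $f(s_i)-f(s_1)$, $2\le i\le N$, form a matrix of rank at most $L_H$. This rank bound is preserved under limits, and the corresponding target matrix can have rank $\min(m,N-1)$. □

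For a TLFN, the first inequality in (12) is equivalent to

$$(L_1+m+1)(L_2+2)\ge m(N+1)+2. \tag{13}$$

We can now prove the main result.

*Theorem 4.1:* For all $1\le m\le N$ and every input dimension,

$$\Phi(N,m)-3\;\le\;Q^*(N,m)\;\le\;\Phi(N,m)+4.$$

Moreover, any architecture with $H\ge2$ hidden layers that learns $N$ samples has at least $\Phi(N,m)-3$ hidden neurons. For $H=1$ it has at least $\Phi(N,m)-4$.

*Proof:* The upper bound is Theorem 3.3. For the lower bound, let $H\ge2$ and $Q=L_1+\dots+L_H$. Let $X$ and $Y$ be the sums of $L_h$ over the even and odd indices $0\le h\le H+1$, respectively. Then $X+Y=Q+m+1$.

Every connection joins an even layer to an odd layer. Layers $H-2$ and $H+1$ have opposite parity and are not connected, which excludes at least $m$ pairs. There are thus at most $XY-m$ connections, in addition to $Q+m$ biases. By Lemma 4.1,

$$mN\le W\le\frac{(Q+m+1)^2}{4}+Q=\frac{(Q+m+3)^2}{4}-m-2. \tag{14}$$

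Since $Q$ is an integer, $Q\ge\Phi(N,m)-3$.

If $H=1$, the value of $W$ is smaller than for the TLFN with widths $(1,Q)$. Hence (14) holds with $Q+1$ in place of $Q$. □

The remaining range is elementary. If $m\ge N-1\ge1$, then $Q^*(N,m)=N$, by the second inequality in (12) and the observation after Lemma 2.1.

Let $N^*(Q,m)$ be the largest number of samples learned by a TLFN architecture with at most $Q$ hidden neurons. The bound in [1] is $N^*(Q,m)\ge Q^2/(4(m+2))$.

*Corollary 4.1:* For $Q\ge m+6$,

$$\left\lfloor\frac{(Q+m-4)^2-8}{4m}\right\rfloor-1\;\le\;N^*(Q,m)\;\le\;\frac{(Q+m+3)^2-8}{4m}-1.$$

*Proof:* The right inequality is (14). If $N$ denotes the left side, then $N\ge m$ and $\Phi(N,m)+4\le Q$, so Theorem 3.3 applies. □

With one output the capacity is therefore $Q^2/4+O(Q)$. The earlier guarantees have leading terms $Q^2/12$ in [1] and $Q^2/8$ in [5].

The necessary conditions are also nearly sufficient for every individual shape of TLFN.

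*Corollary 4.2:* If the widths $(L_1,L_2)$ satisfy (12), then the widths $(L_1+4,\;L_2+4)$ learn $N$ samples.

*Proof:* If $L_2\ge N-1$, use the observation after Lemma 2.1 (the case $N=1$ is trivial). Otherwise $L_2\ge m$. Put $q=L_2+2$ and $d=\lceil(L_1+1)/2\rceil$. Then $2d+2\le L_1+4$, and (13) gives $q(2d+m)\ge m(N+1)$. Apply Theorem 3.2. □

Finally, suppose that zero error is required even for degenerate targets. The inequality $2\sqrt{a+m^2}-2\sqrt a\le m^2/\sqrt a$ gives

$$\Phi(N+m,m)\le\Phi(N,m)+\left\lceil\sqrt{m^3/N}\,\right\rceil.$$

When $m^3\le N$, the optimum for exact learning thus lies between $\Phi(N,m)-3$ and $\Phi(N,m)+5$.

## V. Other Activation Functions

Call $g$ *admissible* if it is an increasing bijection from $\mathbf R$ onto $(0,1)$ and is real analytic and nonpolynomial on some open interval. After an affine rescaling of their values, $\tanh$, $\arctan$, the error function and $x/(1+|x|)$ are admissible.

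Section III used special properties of the logistic function only in Lemma 2.1 and in (8). We replace both at the cost of one neuron. The notation of Sections III-A and III-B is retained.

### A. An Affine Offset

*Lemma 5.1:* Given numbers $z_{q+2}<\dots<z_N$, there are $\mathbf p_0,\mathbf p_1\in\mathbf R^m$ with the following property. For every $c$ and every $i\in V^{(c)}$, all coordinates of $\mathbf p_0+z_i\mathbf p_1$ in the basis $(\mathbf v_j)_{j\in J_c}$ are positive.

*Proof:* For $1\le r\le m$, choose $\bar z_r$ so that $z_i>\bar z_r$ for $i\ge q+2c_r$ and $z_i<\bar z_r$ for the other $i$. Starting from $\lambda_0=\mu_0=0$, define

$$\lambda_r(z)=\mu_{r-1}(\bar z_r)-r(z-\bar z_r),\qquad \mu_r=\max(\mu_{r-1},\lambda_r).$$

Each $\lambda_r$ is affine with slope $-r$, while every slope of $\mu_{r-1}$ is at least $-(r-1)$. Hence $\lambda_r-\mu_{r-1}$ is strictly decreasing, and it vanishes at $\bar z_r$. Define $\mathbf p_0,\mathbf p_1$ by

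$$\mathbf p_0+z\mathbf p_1=\sum_{r=1}^m(\lambda_r-\lambda_{r-1})\mathbf e_r=\sum_{r=1}^m\big[(\mu_r-\mu_{r-1})\mathbf e_r+(\mu_r-\lambda_r)\mathbf v_r\big].$$

The second equality follows by comparing coefficients of $\mathbf e_r$.

Take $z=z_i$ with $i\in V^{(c)}$, and use $j(r)$ and $\pi$ from the proof of Lemma 3.1. If $c\ge c_r$, then $\lambda_r<\mu_{r-1}=\mu_r$. The $r$th bracket is then a positive multiple of $\mathbf v_r=\mathbf v_{j(r)}$.

If $c<c_r$, then $\mu_{r-1}<\lambda_r=\mu_r$, and the bracket is a positive multiple of $\mathbf e_r$. In this case $\pi(r)$ is $m+1$ or $r-1$. If it is $r-1$, then link $r-1$ owns $(r,c)$ and cannot own $(r-1,c)$, so $c<c_{r-1}$ as well. The whole path from $r$ therefore uses the plus sign in (5). Thus $\mathbf e_r$ is a sum of basis vectors that includes $\mathbf v_{j(r)}$. Adding the $m$ brackets proves the claim. □

### B. Learning Capability

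*Theorem 5.1:* For every admissible $g$, Theorems 3.1–3.3 hold with one additional neuron in the first hidden layer. If $g$ is also continuously differentiable and definable in an o-minimal expansion of the real field, then for $1\le m\le N$,

$$\Phi(N,m)-3\le Q^*(N,m)\le\Phi(N,m)+5.$$

*Proof:* We first replace Lemma 2.1, using the familiar device of generating monomials by differences in the input weight [17]. Choose $\beta$ in the interval of analyticity so that $g'(\beta),\dots,g^{(p)}(\beta)$ are nonzero. Take the first-layer neurons $g(\beta+\nu\omega s)$, $\nu=1,\dots,p$, with $\omega>0$. For $0\le j\le p$, the function

$$\phi_j(s)=\frac{1}{\omega^jg^{(j)}(\beta)}\sum_{\nu=0}^j(-1)^{j-\nu}\binom j\nu g(\beta+\nu\omega s)$$

is an available net input, and it tends to $s^j$ at every sample as $\omega\to0$. Let $\Lambda_\omega$ be the linear map that sends $s^j$ to $\phi_j$.

Consider a pattern of degree at most $p$, with star set $F$ and polynomial $P$ at the points $s_i$. On polynomials of degree less than $|F|$, the map $R\mapsto((\Lambda_\omega R)(s_i))_{i\in F}$ converges to an invertible map. For small $\omega$ it is therefore invertible, with bounded inverse. Arbitrary net inputs can thus be prescribed on $F$. Moreover, there are polynomials $R_\omega\to0$ such that $\Lambda_\omega(P-R_\omega)$ vanishes on $F$. For small $\omega$, this function has the sign of $P$ at all other samples, so it can replace $P/D$ in the proof of Lemma 2.1. There are finitely many patterns, and we fix one $\omega$ that serves them all.

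We next change the offsets. Put $y_i=g(\beta+\omega s_i)$ and define neuron $A$ as before. Add a steep first-layer neuron whose output $\zeta_i$ is within $T^{-2}$ of $1$ at the anchors and within $T^{-2}$ of $0$ at the other samples. Let neuron $B$ have output $g(y_i-T\zeta_i)$. This tends to $0$ at the anchors and to the increasing numbers $z_i=g(y_i)$ elsewhere.

Take $\mathbf p_0,\mathbf p_1$ from Lemma 5.1, and replace $K\mathbf 1$ in (6) by $K(\mathbf p_0+z_i\mathbf p_1)$. For large $K$ and a small ball $\mathcal B$, all the $\xi_{ij}$ are now positive. We may therefore set every $\kappa_j=0$ and $\delta=1/T$. Give $A$ and $B$ the output weights $-\delta K\mathbf p_0$ and $-\delta K\mathbf p_1$. Equations (9) and (10) hold as before, and $G_T$ converges uniformly to the modified $G$. Lemma 2.2 yields Theorem 3.1 with the extra neuron, and Theorems 3.2 and 3.3 follow unchanged.

The proofs of Lemma 4.1 and (14) use only continuous differentiability and definability of $g$. This gives the lower bound. □

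The lower bound applies to all four examples above. Indeed, $x/(1+|x|)$ is semialgebraic, the other three are Pfaffian, and the real field expanded by the Pfaffian functions is o-minimal [16].

## VI. Conclusion

For $1\le m\le N$, the least number of hidden neurons with which a sigmoid TLFN learns any $N$ distinct samples is $2\sqrt{mN}-m+O(1)$, and our explicit upper and lower bounds differ by seven. The results also show that:

1) a deeper layered network saves at most seven hidden neurons;
2) any TLFN that passes the parameter and rank conditions (12) becomes sufficient after four neurons are added to each hidden layer;
3) the error is zero for arbitrary distinct inputs and targets in general position;
4) one further neuron extends the construction to the other common smooth sigmoidal activations.

The construction uses very large weights, and we make no claim about numerical conditioning or generalization. Two questions remain open. One is the exact position of $Q^*(N,m)$ among the eight remaining values. The other is whether zero error on all degenerate targets is possible with $\Phi(N,m)+O(1)$ neurons when $m^3/N$ is unbounded.

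## References

[1] G.-B. Huang, "Learning capability and storage capacity of two-hidden-layer feedforward networks," *IEEE Trans. Neural Networks*, vol. 14, pp. 274–281, 2003.

[2] S. Tamura and M. Tateishi, "Capabilities of a four-layered feedforward neural network: Four layers versus three," *IEEE Trans. Neural Networks*, vol. 8, pp. 251–255, 1997.

[3] G.-B. Huang and H. A. Babri, "Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions," *IEEE Trans. Neural Networks*, vol. 9, pp. 224–229, 1998.

[4] C. Yun, S. Sra, and A. Jadbabaie, "Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity," in *Advances in Neural Information Processing Systems*, vol. 32, 2019; arXiv:1810.07770.

[5] L. Madden, "Interpolation with deep neural networks with non-polynomial activations: Necessary and sufficient numbers of neurons," arXiv:2405.13738, 2024.

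[6] S. Park, J. Lee, C. Yun, and J. Shin, "Provable memorization via deep neural networks using sub-linear parameters," in *Proc. Conf. Learning Theory*, 2021; arXiv:2010.13363.

[7] G. Vardi, G. Yehudai, and O. Shamir, "On the optimal memorization power of ReLU neural networks," in *Proc. Int. Conf. Learning Representations*, 2022; arXiv:2110.03187.

[8] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Symp. Pure Math.*, vol. 7, 1963, pp. 225–232.

[9] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Sci.*, vol. 6, pp. 1–12, 1959.

[10] E. D. Sontag, "Feedforward nets for interpolation and classification," *J. Comput. Syst. Sci.*, vol. 45, pp. 20–48, 1992.

[11] L. Madden and C. Thrampoulidis, "Memory capacity of two layer neural networks with smooth activations," *SIAM J. Math. Data Sci.*, vol. 6, pp. 679–702, 2024.

[12] A. Elisseeff and H. Paugam-Moisy, "Size of multilayer networks for exact learning: Analytic approach," in *Advances in Neural Information Processing Systems*, vol. 9, 1997, pp. 162–168.

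[13] E. D. Sontag, "Shattering all sets of $k$ points in 'general position' requires $(k-1)/2$ parameters," *Neural Comput.*, vol. 9, pp. 337–348, 1997.

[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[16] A. J. Wilkie, "A theorem of the complement and some new o-minimal structures," *Selecta Math.*, vol. 5, pp. 397–421, 1999.

[17] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.
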